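\documentclass{scrarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\hatL}{\hat{\mathfrak L}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The relaxation time of the self-repellent random walk and of Event Chain Monte Carlo in two dimensions}
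\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the $L^2$-relaxation time of the self-repellent random walk on the torus $\Z_n^2$, taken jointly with its local time. It is $\Theta(n^2\sqrt{\log n})$, and no refreshment of the walker is needed. The process is the Event Chain Monte Carlo algorithm for the planar Gaussian free field. This algorithm therefore decorrelates all observables after $\Theta(\sqrt{\log n})$ events per site, as predicted in the physics literature. No sampler that moves the field at the same $\ell^1$-speed is faster by more than a constant factor. The proof shows that approximate eigenfunctions of the generator experience a logarithmically enhanced diffusivity, and controls the atypical profiles on which this enhancement may fail.
\end{abstract}

\section{Introduction}

A self-repellent random walk and its local time form a non-reversible Markov process with an explicit invariant measure. Eberle and L\"orler \cite{EL25} asked how fast this process equilibrates on the discrete circle, where it is the Event Chain Monte Carlo (ECMC) algorithm for the harmonic chain. They proved a lower bound of order $n^{3/2}$, and an upper bound of order $n^2$ when the walker is refreshed. Here we treat the two-dimensional torus. This is the critical dimension of the model, and the target measure is now the planar Gaussian free field. We obtain matching upper and lower bounds for the unmodified process.

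\subsection{The self-repellent random walk on the torus}

Let $\T=\Z_n^2$ and $N=n^2$. The walker $X(t)\in\T$ raises a profile $L(t)\in\mathbb R^\T$ at its current position,
\[
L_x(t)=L_x(0)+\int_0^t1_{\{x\}}(X(s))\,ds ,
\]
and jumps from $x$ to a neighbour $y$ at rate $\gamma+(L_x-L_y)_+$. The case $\gamma=0$ is the planar version of the walk in \cite{EL25}, and $\gamma>0$ corresponds to the refreshment by random walk steps considered there. All our bounds are uniform in $\gamma\in[0,1]$.

Let $\mathcal L(t)$ be the orthogonal projection of $L(t)$ onto $\cS=\{\ell:\sum_x\ell_x=0\}$. We identify functions on $\cS$ with functions on $\mathbb R^\T$ that are invariant under adding constants. We write $\partial_x=\partial/\partial\ell_x$ and abbreviate $f(\ell,x)$ to $f(x)$. Edges $e=(x,y)$ are oriented in the positive coordinate directions, and
\[
\nabla_ef=f(y)-f(x),\qquad \bar f_e=\tfrac12(f(x)+f(y)),\qquad \sigma_e=\gamma+\tfrac12|\nabla_e\ell| .
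\]
A bar always denotes this edge average. The generator of $(\mathcal L(t),X(t))$ is $\hatL=A+S$, where
\[
Af(x)=\partial_xf(x)+\frac12\sum_{y\sim x}(\ell_x-\ell_y)(f(y)-f(x)),\qquad
Sf(x)=\sum_{y\sim x}\sigma_{xy}(f(y)-f(x)).
\]
The Gaussian free field is the probability measure $\mu(d\ell)\propto\exp(-\frac12\sum_e(\nabla_e\ell)^2)\,d\ell$ on $\cS$.

\begin{lemma}\label{lem:basic}
The measure $\hat\mu=\mu\otimes\mathrm{Unif}(\T)$ is invariant. In $L^2(\hat\mu)$, the operator $A$ is antisymmetric, $S$ is symmetric and non-positive, and $C_c^1(\cS\times\T)$ is a core for $\hatL$.
\end{lemma}

\begin{proof}
The symmetry properties and the invariance follow by integration by parts, as in \cite[Lemma 1]{EL25} and \cite{HTV}. The transport part of $\hatL$ has constant coefficients, and the jump part is multiplication by a locally bounded matrix. Cutting off in $\ell$ and mollifying thus shows that the minimal and maximal realisations of $\pm A+S$ coincide. Hence the closure of $(\hatL,C_c^1)$ and its adjoint are both dissipative. The closure is therefore maximal dissipative and equals the generator.
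\end{proof}

\subsection{Bounds for the relaxation time}

Let $(\hat P_t)$ be the transition semigroup. The relaxation time $t_\rel(\hat P)$ is the first time at which its norm on the space $L^2_0(\hat\mu)$ of centred functions is at most $e^{-1}$. Throughout, $c$ and $C$ are universal positive constants.

As on the circle, the process is a second-order lift \cite{EL24} of a discrete stochastic heat equation, here $dZ=\frac1{2N}\Delta Z\,dt+N^{-1/2}dW$. This equation has a spectral gap of order $N^{-2}$, so the general bound for lifts gives $t_\rel(\hat P)\ge cN$. A better bound comes from the fact that the profile moves at bounded speed.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider any stationary Markov process that has a component $\mathcal L(t)$ with law $\mu$ and $\sum_x|\mathcal L_x(t)-\mathcal L_x(0)|\le2t$. Its relaxation time is at least $cN\sqrt{\log n}$. In particular, this holds for the self-repellent random walk.
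\end{theorem}

\begin{proof}
Given $t$, choose $x$ with $\E|\mathcal L_x(t)-\mathcal L_x(0)|\le2t/N$. The variance $v$ of $\ell_x$ under $\mu$ is of order $\log n$. The function $f=\sin(\ell_x/\sqrt v)$ is centred, has $\|f\|^2=(1-e^{-2})/2$, and satisfies $\|f\|^2-\ip f{\hat P_tf}\le2t/(N\sqrt v)$. So $\|\hat P_tf\|\le e^{-1}\|f\|$ forces $t\ge cN\sqrt v$.
\end{proof}

Our main result is that the self-repellent random walk attains this bound.

\begin{theorem}[Upper bound]\label{thm:main}
There are $c>0$ and $n_0$ such that for all $n\ge n_0$ and $\gamma\in[0,1]$,
\[
\|\hat P_tf\|_{L^2(\hat\mu)}\le\exp\Big(\frac\pi2-\frac{ct}{n^2\sqrt{\log n}}\Big)\|f\|_{L^2(\hat\mu)}
\qquad\text{for all }f\in L_0^2(\hat\mu),\ t\ge0 .
\]
Consequently, $t_\rel(\hat P)\in\Theta(n^2\sqrt{\log n})$.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. The theorem also shows that the planar walk misses the square-root speed-up permitted for lifts by a factor of exact order $\sqrt{\log n}$.

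\begin{remark}[Earlier work]
The order in Theorem~\ref{thm:main} was predicted on heuristic and numerical grounds, see Lei and Krauth \cite{LK} and \cite[Section 5.2.2]{Kra}. Theorem~\ref{thm:lower} is the rigorous half of that heuristic. Further simulations for the free field are in \cite{HS}.

On $\Z^d$, the model is a version of the `true' self-avoiding walk \cite{APP}. Horv\'ath, T\'oth and Vet\H o \cite{HTV} proved diffusive behaviour for a class of such walks in $d\ge3$. In $d=2$, T\'oth and Valk\'o \cite{TV} proved superdiffusive bounds for the continuum analogue and conjectured a diffusivity of order $\sqrt{\log t}$. Cannizzaro and Giles \cite{CG} established the corresponding limit at weak coupling. For diffusion in the curl of the free field, the $\sqrt{\log t}$ law was proved with increasing precision in \cite{CHT,CMOW,ABK}. These works concern the displacement in a typical environment. A relaxation time concerns all functions of the profile, including those supported on events of arbitrarily small probability.
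\end{remark}

\begin{remark}[Idea of the proof]
Suppose that the walker has diffusivity $D$ at large scales. Heuristically, a long wave of the profile then relaxes in time $ND$. A local perturbation persists until the walker finds it, which takes time $N\log n/D$. The two times agree for $D=\sqrt{\log n}$, whereas the Dirichlet form only sees $D=1$.

We recover the missing factor for approximate eigenfunctions $f$ of $\hatL$. A corrector shows that, in a box with moderate boundary values, the mean gradient of the conditional expectation of $f$ is small compared to its energy (Sections~\ref{ss:corr} and~\ref{ss:box}). An obstacle problem provides a Lyapunov function that lets us cut off extreme parts of the profile (Section~\ref{ss:hardy}). An Efron--Stein decomposition and a truncation remove the conditional expectation (Section~\ref{ss:enh}). A hypocoercive test function adapted to the enhanced diffusivity completes the proof (Section~\ref{ss:end}).
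\end{remark}

\section{Application to Markov Chain Monte Carlo methods}

For $\gamma=0$, our process is the ECMC algorithm for $\mu$ with one factor per edge \cite{Kra}. The rates are piecewise linear between events, so each event can be simulated exactly with $O(1)$ arithmetic operations on the active site and its four neighbours.

\begin{corollary}
In equilibrium, ECMC for the free field on $\T$ performs $\Theta(N\sqrt{\log N})$ events per relaxation time on average. For $n\ge n_0$, $f\in L^2(\hat\mu)$ and $t>0$,
\[
\Var\Big(\frac1t\int_0^tf(\mathcal L(s),X(s))\,ds\Big)\le\frac{CN\sqrt{\log N}}t\,\Var_{\hat\mu}(f).
\]
\end{corollary}

\begin{proof}
The mean event rate is $4\gamma+4\E(\nabla_e\ell)_+\in\Theta(1)$, so the first claim follows from Theorem~\ref{thm:main}. The second follows by integrating the resulting bound on the autocovariance.
\end{proof}

For comparison, randomised Hamiltonian Monte Carlo with standard kinetic energy lifts a diffusion with spectral gap of order $1/N$. Its relaxation time is therefore $\Omega(N^{1/2})$ \cite{EL24}. In the cost model of \cite{EL25} it needs $\Omega(N^{3/2})$ operations, even before the step size is reduced to control the bias. Random-site heat bath dynamics needs $\Omega(N^2)$ updates, as one sees by testing with the longest wave.

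\section{Convergence to equilibrium}\label{sec:proof}

We put $R=\log n$ and assume that $n$ is large. The symbols $\lesssim$ and $\asymp$ hide universal constants. We use the following theorem of Wei \cite[Theorem 1.3]{Wei}. If $\mathfrak A$ generates a strongly continuous contraction semigroup on a complex Hilbert space, and $\|(\mathfrak A-i\omega)f\|\ge\lambda\|f\|$ for all $\omega\in\mathbb R$ and all $f$ in its domain, then $\|e^{t\mathfrak A}\|\le e^{\pi/2-\lambda t}$. By Lemma~\ref{lem:basic}, Theorem~\ref{thm:main} thus reduces to the next statement.

\begin{proposition}\label{prop:res}
Let $\omega\in\mathbb R$ and $R^{-1}\le\delta\le R^{-1/2}$. Let $f$ be the sum of a constant and a function in $C_c^1(\cS\times\T)$, with $\hat\mu(f)=0$ and $\hat\mu(|f|^2)=1$. If $r=(\hatL-i\omega)f$ satisfies $\|r\|_{L^2(\hat\mu)}\le\delta/N$, then $\delta\sqrt R\ge c$.
\end{proposition}

\subsection{Notation and Gaussian calculus}

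From now on $\E$, $\ip\cdot\cdot$ and $\|\cdot\|$ refer to the field only, and sums over sites are written out. The inner product is antilinear in the first entry. Expectations of quantities that are invariant under adding constants may be computed with the field pinned at any site. We use the cut-off function $\Theta(t)=\min(1,(2-|t|)_+)$.

A box of side $s\le n/2$ is a set $Q=z+\{0,\dots,s\}^2$, with interior $Q^\circ=z+\{1,\dots,s-1\}^2$ and boundary $\partial Q=Q\setminus Q^\circ$. For $\varphi\colon Q\to\mathbb C$ put $\osc_Q\varphi=\max_{x,y\in Q}|\varphi(x)-\varphi(y)|$ and
\[
\cE_Q(\varphi)=\sum_{e\subset Q}|\nabla_e\varphi|^2,\qquad
\cA_Q(\varphi)=\sum_{j=1}^2\Big|\frac1s\sum_{x\in z+\{0,\dots,s-1\}^2}\big(\varphi(x+\mathbf e_j)-\varphi(x)\big)\Big|^2 .
\]
Thus $\cA_Q\le\cE_Q$ is the energy of the mean gradient. We write $\osc$ and $\cE$ without an index for the whole torus. Effective resistances in a box or in the torus are $O(R)$, so
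\begin{equation}\label{eq:osc}
(\osc_Q\varphi)^2\lesssim R\,\cE_Q(\varphi).
\end{equation}
For $\eta\colon Q\to[-1,1]$, applying this to $\varphi$ and to $\eta\varphi$ gives
\begin{equation}\label{eq:osc2}
(\osc_Q\eta)^2\max_Q|\varphi|^2\lesssim R\sum_{e\subset Q}\big(|\nabla_e\varphi|^2+|\bar\varphi_e\nabla_e\eta|^2\big).
\end{equation}

Let $\E_Q$ integrate over the field in $Q^\circ$ given its values elsewhere. This conditional law is Gaussian. Its mean $\mathfrak h$ is the harmonic extension of the boundary values, and its covariance is the Dirichlet Green function. For this law, or for $\mu$ with $\mathfrak h=0$, let $G$ denote the covariance and set
\[
a_x=\sum_zG(x,z)\partial_z,\qquad a_e=a_y-a_x,\qquad \cN=\sum_ea_e^*a_e .
\]
Then $\cN$ is the number operator and $\nabla_e\ell=a_e+a_e^*+\nabla_e\mathfrak h$. At sites that are not frozen, $\partial_x=\sum_{y\sim x}(a_x-a_y)$. Summation by parts gives
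\begin{equation}\label{eq:bracket}
\sum_x\ip{h(x)}{Au(x)}=\sum_e\Big(\ip{a_e^*\nabla_eh}{\bar u_e}-\ip{(a_e+\nabla_e\mathfrak h)\bar h_e}{\nabla_eu}\Big)
\end{equation}
for Lipschitz $u$ and polynomial $h$ vanishing at frozen sites. We also recall that
\begin{equation}\label{eq:aff}
\|\xi F\|\lesssim\|\xi\|\,\|(\cN+1)^{1/2}F\|\qquad\text{if $\xi$ is an affine function of the field.}
\end{equation}

For a frequency $p\in\frac{2\pi}n\Z_n^2$ let $|p|^2=\sum_j|e^{ip_j}-1|^2$ be the symbol of $-\Delta$. Then $|\cdot|$ satisfies the triangle inequality and is less than $3$. Let $\Pi_t$ project functions of $x$ onto the frequencies $|p|\le t$, so that $\Pi=\Pi_0$ is the average over $\T$. For $k\ne0$ put $\nu_k=1/(N|k|^2)$. We have
\begin{equation}\label{eq:sums}
\sum_{|k|\le t}\nu_k|k|\lesssim t,\qquad\sum_{|k|\ge t}\nu_k/|k|\lesssim1/t .
\end{equation}
Under $\mu$, the operators $\hat a_k=\sqrt{\nu_k}\sum_xe^{ikx}\partial_x$ satisfy $[\hat a_k,\hat a_l^*]=1_{\{k=l\}}$ and $a_x=\sum_k\sqrt{\nu_k}e^{-ikx}\hat a_k$. Let
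\[
\alpha(p,k)=\tfrac12\big(|p+k|^2-|p|^2-|k|^2\big),\qquad\text{so that}\quad|\alpha(p,k)|\le|p||k| .
\]
Then $A=A_++A_-$, where $A_+u(x)=-\frac12\sum_{e\ni x}a_e^*\nabla_eu$ and, for $F=F(\ell)$,
\begin{equation}\label{eq:Apm}
\begin{aligned}
A_+(Fe^{ipx})&=\sum_k\sqrt{\nu_k}\,\alpha(p,k)\,\hat a_k^*F\,e^{i(p+k)x},\\
A_-(Fe^{ipx})&=-\sum_k\sqrt{\nu_k}\,\alpha(p-k,k)\,\hat a_kF\,e^{i(p-k)x}.
\end{aligned}
\end{equation}

\subsection{A corrector}\label{ss:corr}

Let $p_0=(2\pi/n,0)$ and $\phi_0(x)=e^{ip_0x}/(e^{2\pi i/n}-1)$. We call a function of $(\ell,x)$ \emph{admissible} if it is a linear combination of monomials
\[
(\hat a_{k_1}^*\cdots\hat a_{k_m}^*1)\,e^{i(p_0+k_1+\dots+k_m)x},\qquad m\le CR,\quad\sum_l|k_l|\le C .
\]
Functions on edges are regarded as pairs of functions of the initial vertex. For admissible $F$, the norm $\|F(x)\|$ does not depend on $x$, and we denote it by $\|F\|$. By Cauchy--Schwarz,
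\[
\|a_eF(x)\|^2\le\Big(\sum_k\nu_k|k|\Big)\sum_k|k|\,\|\hat a_kF(x)\|^2\lesssim\|F\|^2 .
\]
Since $[a_e,a_e^*]\le1$, it follows that
\begin{equation}\label{eq:adm}
\|\nabla_e\ell\;F(x)\|\lesssim\|F\|\qquad\text{for all $e$ and $x$.}
\end{equation}

\begin{lemma}\label{lem:corr}
Let $n^{-1/2}\le\kappa\le1/2$. There are a number $D_*\asymp\sqrt{\log(1/\kappa)}$ and admissible functions $\phi$ on sites and $J$ on edges such that
\begin{equation}\label{eq:flux}
\sum_e\ip{a_e^*\nabla_e\phi}{\bar u_e}=\sum_e\ip{J_e}{\nabla_eu}\qquad\text{for all }u,
\end{equation}
and such that $F_e=J_e-a_e\bar\phi_e-D_*\nabla_e\phi_0$ and $Y_e=J_e+a_e^*\bar\phi_e$ satisfy
\[
\kappa\|\phi\|+\|\nabla\phi\|+\|F\|\lesssim\sqrt{D_*},\qquad\|Y\|\lesssim R/\kappa,\qquad\|\Pi_{\kappa^2}Y\|\lesssim R\sqrt\kappa .
\]
\end{lemma}

The construction adds modes of increasing frequency, with a diffusivity that depends on the scale. It is modelled on those in \cite{CMOW,CMT}. A cancellation of the kind used in Step 3 appears at the first chaos level in \cite{TV}.

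\begin{proof}
Let $\br p=\max(|p|,\kappa)$ and
\[
D(p)=\Big(D_0^2+\frac1{2\pi}\log\frac3{\br p}\Big)^{1/2},\qquad D_*=D(p_0),
\]
where $D_0\ge1$ is a large universal constant. We also write $D$ for the corresponding Fourier multiplier. With $\chi(t)=1-\Theta(t/100)$, define
\[
\beta(p,k)=\frac{|p+k|^2-|k|^2}{D(p+k)+D(k)}\,\chi\Big(\frac{|k|+|p+k|}{\br p}\Big),\qquad b(p,k)=\frac{\beta(p,k)}{|p+k|^2}.
\]
Both vanish unless $|k|,|p+k|\ge49\br p$. Moreover,
\begin{equation}\label{eq:b}
\beta(p,-p-k)=-\beta(p,k),\qquad|b(p,k)|\le\frac{C|p|}{|k|D(k)},
\end{equation}
with $C$ independent of $D_0$. Writing $p_l=p_0+k_1+\dots+k_l$, set
\[
\phi_m=\sum_{k_1,\dots,k_m}\Big(\prod_{l=1}^m\sqrt{\nu_{k_l}}\,b(p_{l-1},k_l)\,\hat a^*_{k_l}\Big)1\;e^{ip_mx}.
\]
In every non-zero term, $|k_{l+1}|\ge48|k_l|$. The monomials that occur are therefore admissible and orthonormal.

\emph{Step 1: energy.} We have $\|\nabla\phi_m\|^2=T^m1(p_0)$, where
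\[
T\varphi(p)=\sum_k\nu_k\frac{|p+k|^2}{|p|^2}\,b(p,k)^2\,\varphi(p+k).
\]
Represent frequencies in $(-\pi,\pi]^2$, and let $\varepsilon=|k|+\br p/|k|$. For $|k|\ge\br p$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
b(p,k)=\frac{p\cdot k+O(\varepsilon|p||k|)}{D(k)|k|^2}.
\end{equation}
On the support of $b$, the ratios $D(p+k)/D(k)$ and $|p+k|/|k|$ are $1+O(\varepsilon)$. By \eqref{eq:sums}, $\sum_{|k|\ge\br p}\nu_k\varepsilon\lesssim1$. By lattice symmetry, $k\otimes k/|k|^2$ may be replaced by half the identity in radial sums, again up to $O(\varepsilon)$. Finally, comparison with the integral $\frac1{4\pi}\int_{\br p}^3D(t)^{-j}\,dt/t$, where $D'(t)=-1/(4\pi tD(t))$, gives
\begin{equation}\label{eq:riemann}
\sum_{|k|\ge\br p}\frac{\nu_k}{2D(k)^j}=\int_{D_0}^{D(p)}y^{1-j}\,dy+O(1),\qquad j=1,2 .
\end{equation}
Hence $TD=D-D_0+O(1)$ and $T1=\log(D/D_0)+O(1)$, uniformly in $D_0$. For large $D_0$ we get $1+TD\le D$, and by iteration $\sum_mT^m1\le D$. The function $\Psi(p)=\sum_{|k|\ge\br p}\nu_kD(k)^{-2}$ is at most $2T1(p)+C$. Thus
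\begin{equation}\label{eq:energy}
\sum_{m\ge0}T^m(1+\Psi)(p_0)\lesssim D_* .
\end{equation}

\emph{Step 2: annihilation.} We claim that
\begin{equation}\label{eq:ann}
\sum_{m\ge1}\|a\bar\phi_m+D\nabla\phi_{m-1}\|^2\lesssim D_* .
\end{equation}
Let $U_{m,l}$ be the part of $a\bar\phi_m$ in which $a_e$ annihilates $k_l$. On edges of direction $j$, the term $U_{m,m}$ is obtained from $\phi_{m-1}$ by the Fourier multiplier
\[
\sum_k\nu_k\,b(p,k)\,(e^{-ik\cdot\mathbf e_j}-1)\,\frac{1+e^{i(p+k)\cdot\mathbf e_j}}2=-(e^{ip\cdot\mathbf e_j}-1)D(p)+O(D_0|p|).
\]
Here we used \eqref{eq:taylor} and \eqref{eq:riemann}. So $\|U_{m,m}+D\nabla\phi_{m-1}\|^2\le CD_0^2\,T^{m-1}1(p_0)$.

For $l<m$, the bound \eqref{eq:b} and $|p_j|\le2|k_j|$ give
\[
\prod_{j=l}^m|b(p_{j-1},k_j)|\le\frac{|p_{l-1}|}{|k_m|}\prod_{j=l}^m\frac C{D(k_j)} .
\]
The sum over the annihilated frequency contributes at most $\sum_{|k_l|\le|k_{l+1}|}\nu_{k_l}|k_l|\lesssim|k_{l+1}|$. The remaining monomials are orthonormal. We square the coefficients and sum over $k_m,\dots,k_{l+2}$, in this order. By \eqref{eq:sums}, each sum gives a factor $C/D_0^2$, which is at most $1/16$ for large $D_0$. The sum over $k_{l+1}$ gives at most $C\Psi(p_{l-1})$. Hence $\|U_{m,l}\|^2\lesssim16^{l-m}T^{l-1}\Psi(p_0)$. We now fix $D_0$, and \eqref{eq:ann} follows from \eqref{eq:energy}.

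\emph{Step 3: creation.} For $m\ge1$ let $Z_m=A_+\phi_m+D\Delta\phi_{m+1}$. We claim that $\Pi Z_m=0$ and
\begin{equation}\label{eq:cre}
\sum_{m\ge1}\|(-\Delta)^{-1/2}\Pi_tZ_m\|^2\lesssim D_*\min(1,t/\kappa).
\end{equation}
Write $q=p_{m-1}$, $k=k_m$, $k'=k_{m+1}$ and $p=q+k+k'$. The expansion of $Z_m$ is that of $\phi_{m+1}$ with the last two factors $b$ replaced by
\[
z(k,k')=b(q,k)\big[\alpha(q+k,k')-D(p)\beta(q+k,k')\big].
\]
Creation operators commute. In the region $|p|\le\frac14\min(|k|,|k'|)$ we may thus replace $z$ by its symmetrisation in $(k,k')$. The modified kernel $\tilde z$ vanishes unless $|k|\ge20\br q$, and we show that
\begin{equation}\label{eq:z}
|\tilde z(k,k')|\lesssim\frac{|q|}{D(k)}\min(|p|,|k|,|k'|).
\end{equation}
The square bracket is always $O(|k||k'|)$. Where the cut-off in $\beta(q+k,k')$ equals one, it is
\[
-\tfrac12|q+k|^2+\tfrac12\big(|p|^2-|k'|^2\big)\frac{D(k')-D(p)}{D(k')+D(p)}=O(|k|^2).
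\]
This proves \eqref{eq:z} outside the region. Inside it, $|k|\asymp|k'|$, $\beta(q+k,k')=0$ and $\alpha(q+k,k')=-|q+k|^2+O(|p||k|)$. By the antisymmetry in \eqref{eq:b},
\[
z(k,k')+z(k',k)=\beta(q,k-p)-\beta(q,k)+O\big(|p||q|/D(k)\big).
\]
Within distance $|k|/4$ of $k$, the function $\beta(q,\cdot)$ has Lipschitz constant $O(|q|/D(k))$. This proves \eqref{eq:z}, and in particular $\Pi Z_m=0$.

A monomial in $Z_m$ has squared norm at most $2$ and depends only on the multiset $\{k_1,\dots,k_m,k'\}$. This multiset determines $p$. Once $k'$ is chosen from it, the other entries are ordered by size, and they grow geometrically. The weights $\min(|k'|/|p|,|p|/|k'|)$ therefore have a bounded sum over the possible choices of $k'$. Cauchy--Schwarz with these weights bounds the $m$-th term of \eqref{eq:cre} by $CT^{m-1}\Psi(p_0)$ times the supremum over $|k|\ge20\br q$ of
\[
\sum_{k':\,0<|p|\le t}\nu_{k'}\frac{\min(|p|,|k|,|k'|)^2}{|p|^2}\max\Big(\frac{|p|}{|k'|},\frac{|k'|}{|p|}\Big).
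\]
If $|p|\le|k|/4$, the summand is $O(1/(N|k||p|))$, and these terms sum to $O(\min(1,t/|k|))$. If $|k'|\le|k|/4$, it is $O(1/(N|k||k'|))$. Otherwise $|p|\asymp|k'|$, and it is $O(\nu_{k'}|k|^2/|k'|^2)$. The last two cases contribute $O(1)$ and do not occur for $t\le\kappa$. This proves \eqref{eq:cre}.

\emph{Step 4: conclusion.} Put
\[
\phi=\sum_{m\text{ odd}}\phi_m,\qquad J=-\sum_{m\text{ odd}}\big(D\nabla\phi_{m+1}+\nabla(-\Delta)^{-1}Z_m\big).
\]
Then $\nabla^*J=-A_+\phi$, which is \eqref{eq:flux}, and
\[
F=-\sum_{m\text{ odd}}\big(a\bar\phi_m+D\nabla\phi_{m-1}\big)-\sum_{m\text{ odd}}\nabla(-\Delta)^{-1}Z_m .
\]
Different degrees are orthogonal, and $\Pi_\kappa\phi_m=0$ for $m\ge1$. So \eqref{eq:energy}--\eqref{eq:cre} give the bounds on $\phi$, $\nabla\phi$ and $F$, as well as $\|J\|\lesssim R$ and $\|\Pi_{\kappa^2}J\|\lesssim R\sqrt\kappa$. The coefficients of the $\hat a^*_k$ in $a_e^*$ have modulus at most $N^{-1/2}$, and each monomial of $a^*\bar\phi$ arises in $O(R)$ ways. Hence $\|\Pi_t(a^*\bar\phi)\|^2\lesssim Rt^2\|\phi\|^2$ for $t\ge1/n$. The choices $t=3$ and $t=\kappa^2$ give the bounds on $Y$.
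\end{proof}

\subsection{Estimates in a box}\label{ss:box}

Let $H(x)=1+\max_{y\sim x}|\ell_x-\ell_y|$. For a function $u$ on $\mathbb R^\T\times\T$, not necessarily invariant under adding constants, define
\[
\cD_Q(u)=\sum_{e\subset Q}\Big(\sigma_e+\frac1{\bar H_e}+\frac1R\Big)|\nabla_eu|^2+\sup_\varphi\Big|\sum_x\varphi(x)\,\hatL u(x)\Big|^2 .
\]
The supremum is over all $\varphi$ that vanish off $Q^\circ$ and have $\cE(\varphi)\le1$. Part (ii) of the next lemma is a coarse-grained ellipticity bound in the spirit of \cite{ABK}.

\begin{lemma}\label{lem:box}
Let $Q$ be a box of side $s$, where $\exp(R^{1/200})\le s\le\sqrt n$. Fix the field off $Q^\circ$, with $\osc_{\partial Q}\ell\le R^4$. Let $u$ be Lipschitz in the remaining variables, and let $\cD=\E_Q\cD_Q(u)$. Then
\begin{enumerate}
\item[(i)] $\E_Q|u(x)-\E_Qu(z)|^2\le R^C\cD$ for all $x,z\in Q$;
\item[(ii)] $\cA_Q(\E_Qu)\lesssim\cD/\sqrt{\log s}$.
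\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\E_Q\cE_Q(u)\le R\cD$, and that every power of $R$ is $s^{o(1)}$.

(i) We work under $\E_Q$. Let $g$ be a polynomial with $\|\cN g\|=1$, and put $h(x)=a_xg$. By \eqref{eq:bracket},
\begin{equation}\label{eq:boxi}
\ip{\cN g}{u(z)}=\sum_x\ip h{Au}-\sum_e\ip{a_e^*a_eg}{\bar u_e-u(z)}+\sum_e\ip{(a_e+\nabla_e\mathfrak h)\bar h_e}{\nabla_eu}.
\end{equation}
We have $\nabla_eh=a_eg$ and $\sum_e\|(\cN+1)^{1/2}a_eg\|^2=1$. By \eqref{eq:aff}, $\sum_e\E_Q(1+\sigma_e)|\nabla_eh|^2\le R^C$. Since $A=\hatL-S$, the first term in \eqref{eq:boxi} is at most $R^C\sqrt\cD$.

The same bound holds for the last term. Indeed, $G(x,x)\lesssim R$ gives $\sum_e\|a_e\bar h_e\|^2\lesssim R$. For edges at $x\in Q^\circ$ we have $|\nabla_e\mathfrak h|\lesssim R^4/\mathrm{dist}(x,\partial Q)$, so Hardy's inequality gives $\sum_e\|\bar h_e\nabla_e\mathfrak h\|^2\lesssim R^8$.

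For the middle term, \eqref{eq:osc} lets us write $\bar u_e-u(z)=j_e\cdot\nabla u$ with deterministic real vectors $j_e$ satisfying $|j_e|^2\lesssim R$. The square of this term is then at most $R\cD$ times
\[
\sum_{e,e'}(j_e\cdot j_{e'})\ip{a_e^*a_eg}{a_{e'}^*a_{e'}g}=\sum_{e,e'}(j_e\cdot j_{e'})\Big([a_e,a_{e'}^*]\ip{a_eg}{a_{e'}g}+\|a_ea_{e'}g\|^2\Big).
\]
The matrix $[a_e,a_{e'}^*]$ is the covariance of $\nabla\ell$, which is an orthogonal projection. Its entrywise product with the Gram matrix of the $j_e$ has norm at most $\max_e|j_e|^2$. So the last display is $O(R)$.

The functions $\cN g$ exhaust the centred polynomials of norm one. Hence $u(z)$ has conditional variance at most $R^C\cD$, and (i) follows from \eqref{eq:osc}.

(ii) Assume that $Q=\{0,\dots,s\}^2$. By (i), we can subtract a constant so that $\|u(x)\|\le R^C\sqrt\cD$ on $Q$.

Let $\ell'$ have law $\mu$. On $Q$ put $\ell=\ell'+\mathfrak g$, where $\mathfrak g$ is harmonic in $Q^\circ$ and chosen so that $\ell$ has the prescribed boundary values. By the Markov property, $\ell$ has the conditional law of $\E_Q$. In this way $u$ becomes a function of $\ell'$ that is invariant under adding constants, and $\partial_xu$ is unchanged for $x\in Q^\circ$. For the rest of the proof, the Gaussian calculus refers to $\ell'$, and $A'$ denotes the operator $A$ for $\ell'$.

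Choose $\zeta\colon\T\to[0,1]$ that vanishes outside $Q$ and within distance $\sqrt s$ of $\partial Q$, and equals one in $Q$ beyond distance $2\sqrt s$. We can arrange that its first and second differences are $O(s^{-1/2})$ and $O(s^{-1})$. Near the support of $\zeta$, the gradient estimate for harmonic functions gives $\|\nabla_e\mathfrak g\|\lesssim R^4s^{-1/2}$. Since $\mathfrak g$ is affine in $\ell'$, \eqref{eq:aff} and \eqref{eq:adm} yield
\begin{equation}\label{eq:wadm}
\E\,\bar H_e|V(x)|^2\lesssim\|V\|^2\qquad\text{for admissible $V$ and edges meeting the support of $\zeta$.}
\end{equation}

Apply Lemma~\ref{lem:corr} with $\kappa=s^{-1/10}$, and put $h=\zeta\phi$. On the one hand,
\[
\sum_x\ip h{A'u}=\sum_x\ip h{\hatL u}+\sum_e\ip{\sigma_e\nabla_eh+\bar h_e\nabla_e\mathfrak g}{\nabla_eu}=O\big(s\sqrt{D_*\cD}\big),
\]
by \eqref{eq:wadm} and $\sigma_e\le\bar H_e$. On the other hand, \eqref{eq:bracket}, the discrete product rule, and \eqref{eq:flux} applied to $\zeta u$ give
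\[
\sum_x\ip h{A'u}=\sum_e\bar\zeta_e\ip{D_*\nabla_e\phi_0+F_e}{\nabla_eu}+\sum_e\ip{Y_e}{\bar u_e\nabla_e\zeta}-\frac14\sum_e\nabla_e\zeta\,\ip{\nabla_e\ell'\,\nabla_e\phi}{\nabla_eu}.
\]
By \eqref{eq:wadm}, the term with $F$ is $O(s\sqrt{D_*\cD})$. The last term is at most $R^Cs^{1/4}\sqrt\cD$.

For the middle term, fix an edge direction and regard $V=\bar u\nabla\zeta$ as a function on $\T$. Then
\[
\sum_x\|V(x)\|\le R^Cs\sqrt\cD,\qquad\sum_e\|\nabla_eV\|\le R^Cs^{1/2}\sqrt\cD .
\]
We pair $\Pi_{\kappa^2}Y$ with $V$ directly. The rest of $Y$ is the divergence of an admissible function of norm at most $\kappa^{-2}\|Y\|$, which we pair with $\nabla V$. So the middle term is at most $R^C(\kappa^{1/2}s+\kappa^{-3}s^{1/2})\sqrt\cD\le s\sqrt\cD$.

We conclude that
\[
\Big|\sum_{e=(x,x+\mathbf e_1)}\bar\zeta_e\,e^{-ip_0x}\,\E_Q\nabla_eu\Big|\lesssim s\sqrt{\cD/D_*}\,.
\]
Replacing $\bar\zeta_ee^{-ip_0x}$ by one for $x\in\{0,\dots,s-1\}^2$ changes the sum by $O(s^{3/4}\sqrt{R\cD})$. The vertical direction follows by symmetry.
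\end{proof}

\subsection{Degenerate rates and extreme profiles}\label{ss:hardy}

From now on $f,\omega,r,\delta$ are as in Proposition~\ref{prop:res}. Put
\[
\rho=|f|^2,\qquad u(\ell,x)=\exp\Big(-i\omega\sum_z\ell_z\Big)f(\ell,x)\quad\text{for }\ell\in\mathbb R^\T .
\]
Then $|\hatL u|=|r|$, so $\omega$ has disappeared from the equation. The antisymmetry of $A$ and the carr\'e du champ identity give
\begin{equation}\label{eq:en}
\sum_e\E\,\sigma_e|\nabla_ef|^2\le\delta,\qquad N\sum_x\|r(x)\|^2\le\delta^2,\qquad\sum_x\E|\hatL\rho(x)|\le4\delta .
\end{equation}
The equation also gives the pointwise bound
\begin{equation}\label{eq:dx}
|\partial_xu(x)|^2\lesssim|r(x)|^2+H(x)\sum_{e\ni x}\sigma_e|\nabla_ef|^2 .
\end{equation}
For $\gamma=0$ the conductances $\sigma_e$ degenerate. The next lemma compensates for this.

\begin{lemma}\label{lem:two}
Let $e=(x,y)$ and $0<\epsilon\le1$, and pin the field at a third site. Let $W>0$ change by at most a bounded factor when $\ell_x$ and $\ell_y$ are moved by at most $4$. For locally Lipschitz $F_1,F_2$,
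\[
\E\,W|F_1-F_2|^2\lesssim\E\,W\Big(1_{\{|\nabla_e\ell|\ge\epsilon\}}|F_1-F_2|^2+\epsilon^2|\partial_xF_1|^2+\epsilon^2|\partial_yF_2|^2\Big).
\]
\end{lemma}

\begin{proof}
Suppose that $|\nabla_e\ell|<\epsilon$. Consider the rectangle with corner $\ell$ and sides $\pm2\epsilon1_x$ and $\pm4\epsilon1_y$, where the signs are those of $\Delta\ell(x)$ and $\Delta\ell(y)$. On this rectangle, the Gaussian density is at least $c$ times its value at $\ell$. At the other three corners, $|\nabla_e\ell|\ge\epsilon$.

Now $(F_1-F_2)(\ell)$ is a signed sum of the values at these corners and of the mixed second differences of $F_1$ and $F_2$. The latter are integrals of $\partial_xF_1$ and $\partial_yF_2$ along the sides. Square, integrate, and translate variables separately for each choice of signs.
\end{proof}

Taking $F_1=u(x)$, $F_2=u(y)$, $\epsilon=1$ and $W=1/\bar H_e$, we obtain from \eqref{eq:en} and \eqref{eq:dx} that
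\begin{equation}\label{eq:weighted}
\sum_e\E\,|\nabla_ef|^2/\bar H_e\lesssim\delta .
\end{equation}
Fix a site $o$, and set
\[
\Lambda=R^{5/4},\qquad K=R^3,\qquad W_e=\exp\Big(-\frac2K\max_{x\in e}|\ell_x-\ell_o|\Big).
\]
We now construct a regularised profile $\psi$ along whose level sets $f$ can be cut off at small cost.

\begin{lemma}\label{lem:hardy}
There is a function $\psi(\ell,x)$, invariant under adding constants, with $\psi(o)=0$ and $|\psi(x)-(\ell_x-\ell_o)|\le\Lambda$, such that $\eta=\tanh(\psi/K)$ satisfies
\[
\sum_e\E\,\bar\rho_e|\nabla_e\eta|^2\lesssim\delta/K .
\]
Moreover, $\sum_e\E\,W_e|\nabla_ef|^2\lesssim R^{3/7}\delta$.
\end{lemma}

\begin{proof}
Normalise $\ell_o=0$. Let $V$ be an even $C^2$ function on $(-\Lambda,\Lambda)$ with $V''>0$, with $V'(t)\to\infty$ as $t\uparrow\Lambda$, and with $V(t)=e^{-\Lambda/2}\cosh t$ for $|t|\le\Lambda/2$. Let $v$ minimise the strictly convex functional $\frac12\cE(\ell-v)+\sum_xV(v_x)$ subject to $v_o=0$, and put $\psi=\ell-v$. Then $|v|<\Lambda$ and
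\[
-\Delta\psi=V'(v)\quad\text{off }o .
\]
By the implicit function theorem, $\psi$ is $C^1$ in $\ell$. For $x\ne o$, the derivative $\partial_x\psi$ vanishes at $o$ and solves $(-\Delta+V''(v))\partial_x\psi=V''(v_x)1_x$ elsewhere. Comparing Green functions gives $0\le\partial_x\psi(x)\le\min(1,CRV''(v_x))$. Consequently,
\begin{equation}\label{eq:dpsi}
\partial_x\psi(x)\le v_xV'(v_x)+N^{-2}.
\end{equation}
Indeed, $CRV''\le N^{-2}$ on $[0,\Lambda/4]$, $CRV''(t)\le tV'(t)$ on $[\Lambda/4,\Lambda/2]$, and $1\le tV'(t)$ beyond. The bound is trivial for $x=o$.

Let $\Phi(t)=\tanh(t/K)$ and $\cH=\sum_e\bar\rho_e\nabla_e\psi\nabla_e\eta$, a sum of non-negative terms. Since $\hatL^*=-A+S$ and $\ell=\psi+v$, summation by parts gives
\[
\sum_x\rho\,\hatL^*\eta=\cH+\sum_x\rho(x)\big(-v_x\Delta\eta(x)-\partial_x\eta(x)\big)-\sum_e(\bar v_e+\sigma_e)\nabla_e\eta\nabla_e\rho .
\]
Because $|\Phi''|\le2\Phi'/K$, we have
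\[
|\Delta\eta(x)-\Phi'(\psi(x))\Delta\psi(x)|\le\frac2K\sum_{e\ni x}\nabla_e\psi\nabla_e\eta .
\]
Together with \eqref{eq:dpsi}, this bounds the middle sum below by $-4\Lambda\cH/K-N^{-2}\sum_x\rho(x)$.

Write $\nabla_e\eta=d_e\nabla_e\psi$, where $d_e$ is a value of $\Phi'$ between the two values of $\psi$. Since $|\nabla_e\rho|\le2\sqrt{\bar\rho_e}\,|\nabla_ef|$, the last sum has modulus at most
\[
\tfrac14\cH+C\sum_e(\Lambda^2+\sigma_e^2)\,d_e|\nabla_ef|^2 .
\]
Here $d_e\le\min(1/K,2/|\nabla_e\psi|)$, so that $\sigma_ed_e\lesssim1$. Distinguishing whether $|\nabla_e\ell|\le1$, we also find $d_e\lesssim(W_e+\sigma_e)/K$. By \eqref{eq:en}, $|\E\sum_x\rho\,\hatL^*\eta|\le4\delta$. Therefore
\begin{equation}\label{eq:H1}
\E\cH\lesssim\delta+\frac{\Lambda^2}K\sum_e\E\,W_e|\nabla_ef|^2 .
\end{equation}

Next let $H_*=R^{9/7}$, so that $\Lambda\ll H_*\ll K$. Apply Lemma~\ref{lem:two} with $W=W_e$ and $\epsilon=H_*^{-1/3}$ to the values of $u\,\Theta(H/H_*)$ at the endpoints of $e$. Using \eqref{eq:en} and \eqref{eq:dx}, we get
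\[
\sum_e\E\,W_e|\nabla_ef|^2\lesssim(\epsilon^{-1}+\epsilon^2H_*)\,\delta+\sum_x\E\,e^{-2|\ell_x|/K}\rho(x)1_{\{H(x)\ge H_*\}} .
\]
If $H(x)\ge H_*$, some edge $e\ni x$ has $|\nabla_e\psi|\ge H_*/2$. For this edge, $\nabla_e\psi\nabla_e\eta\ge cH_*^2K^{-1}e^{-2|\ell_x|/K}$. Since $H_*^{1/3}=K/H_*^2=R^{3/7}$, it follows that
\begin{equation}\label{eq:H2}
\sum_e\E\,W_e|\nabla_ef|^2\lesssim R^{3/7}(\delta+\E\cH).
\end{equation}
All these quantities are finite, and $\Lambda^2R^{3/7}/K=R^{-1/14}$ tends to zero. So \eqref{eq:H1} and \eqref{eq:H2} imply $\E\cH\lesssim\delta$. Both claims follow, because $|\nabla_e\eta|^2\le\nabla_e\psi\nabla_e\eta/K$.
\end{proof}

We collect these estimates in one local quantity. For a box $B$, or for $B=\T$, let
\[
\cG_B=\sum_{e\subset B}\Big[\Big(\sigma_e+\frac1{\bar H_e}+\frac{W_e}R\Big)|\nabla_ef|^2+K\bar\rho_e|\nabla_e\eta|^2\Big]+N\sum_{x\in B}|r(x)|^2 .
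\]
By \eqref{eq:en}, \eqref{eq:weighted} and Lemma~\ref{lem:hardy}, we have $\E\cG_\T\lesssim\delta$.

Let $\theta$ denote either $\Theta(\psi/K)$ or $\Theta(\psi/(20K))$. In both cases $|\nabla_e\theta|\lesssim|\nabla_e\eta|$, and $W_e+\sigma_e\ge c$ whenever $\bar\theta_e>0$. Hence
\begin{equation}\label{eq:thetaf}
\cE_B(\theta f)\lesssim R\,\cG_B,\qquad\E\,\cE(\theta f)\lesssim R^{3/7}\delta .
\end{equation}

\subsection{Enhanced dissipation}\label{ss:enh}

The following deterministic lemma allows us to disregard boxes on which we control the function itself instead of its mean gradient.

\begin{lemma}\label{lem:trunc}
Let a box $B$ be tiled by $\lambda^2$ boxes $Q$ of equal side, and let $I$ be any collection of these. For all $\varphi\colon B\to\mathbb C$,
\[
\cA_B(\varphi)\lesssim\sum_{Q\notin I}\cA_Q(\varphi)+\frac M\lambda,\qquad\text{where}\quad M=R\,\cE_B(\varphi)+\sum_{Q\in I}\max_Q|\varphi|^2 .
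\]
\end{lemma}

\begin{proof}
We may assume that $\varphi$ is real. For $\tau>0$ let $\tilde\varphi=\varphi-\tau\tanh(\varphi/\tau)$. Telescoping gives $\cA_B(\varphi-\tilde\varphi)\le8\tau^2$. Also, $\nabla_e\tilde\varphi=\tanh^2(\xi_e/\tau)\nabla_e\varphi$, where $\xi_e$ lies between the values of $\varphi$ on $e$. Hence
\[
\cA_Q(\tilde\varphi)^{1/2}\le\min\Big(\cA_Q(\varphi)^{1/2}+\frac{\osc_Q\varphi}\tau\,\cE_Q(\varphi)^{1/2},\ \frac{\max_Q|\varphi|}\tau\,\cE_Q(\varphi)^{1/2}\Big).
\]
Use the first bound for $Q\notin I$ and the second for $Q\in I$. Since $\cA_B^{1/2}\le\lambda^{-1}\sum_Q\cA_Q^{1/2}$, Cauchy--Schwarz and \eqref{eq:osc} give
\[
\cA_B(\varphi)^{1/2}\le\Big(\sum_{Q\notin I}\cA_Q(\varphi)\Big)^{1/2}+3\tau+\frac{CM}{\lambda\tau}.
\]
It remains to optimise over $\tau$.
\end{proof}

\begin{proposition}\label{prop:enh}
For $\exp(R^{1/100})\le t\le n$, we have $\E\,\cE(\Pi_{1/t}(\theta f))\lesssim\delta/\sqrt{\log t}$.
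\end{proposition}

\begin{proof}
The left side decreases in $t$. It therefore suffices to treat $t=s^{10}$ for integers $s$ with $\exp(R^{1/200})\le s\le n^{1/20}$.

\emph{Step 1.} We show that every box $B$ of side $s^5$ satisfies
\begin{equation}\label{eq:step1}
\E\big[1_{\{\min_B\theta>0\}}\cA_B(f)\big]\lesssim\E\cG_B/\sqrt{\log s}\,.
\end{equation}
Tile $B$ by boxes $Q$ of side $s$, and pin the field to zero at a corner of $B$. Let $\Xi=\Theta(\osc_B\ell/(100K))$, multiplied by $1_{\{|\ell_o|\le100K\}}$ if $o\notin B$. Put $U=\Xi u$. If $\min_B\theta>0$, then $|\ell-\ell_o|\le41K$ on $B$, and so $\Xi=1$. It is thus enough to bound $\E\cA_B(U)$.

Where $\Xi\ne0$, we have $|\ell-\ell_o|\le300K$ and hence $W_e\ge c$ on $B$. At interior sites of the boxes $Q$, almost everywhere,
\[
\hatL U=\Xi\,\hatL u+u\,\partial_x\Xi,\qquad\sum_x|\partial_x\Xi|\lesssim1/K .
\]
Where one of these derivatives is non-zero, $\osc_B\eta\ge c$, and \eqref{eq:osc2} gives $\max_B|f|^2\lesssim R^2\cG_B$. The test functions in the definition of $\cD_Q$ satisfy $\max|\varphi|^2\lesssim R$ and $\sum|\varphi|^2\lesssim s^2$. Since $R^3\le K^2$, we conclude that
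\[
\sum_Q\cD_Q(U)\lesssim\cG_B .
\]
If $\osc_{\partial Q}\ell>R^4$, then $U$ vanishes whatever the field in $Q^\circ$ is. So the conclusions of Lemma~\ref{lem:box} hold for $U$ with all boundary values.

By the Markov property, the $\E_Q$ are commuting orthogonal projections. They give the orthogonal Efron--Stein decomposition
\[
U=\sum_IU_I,\qquad U_I=\prod_{Q\in I}(1-\E_Q)\prod_{Q\notin I}\E_Q\,U .
\]
Apply Lemma~\ref{lem:trunc} to $U_I$ with the collection $I$, take expectations, and sum over $I$. This yields
\[
\E\cA_B(U)\lesssim\sum_Q\E\cA_Q(\E_QU)+s^{-4}\Big(R\,\E\cE_B(U)+\sum_Q\sum_{x\in Q}\|U(x)-\E_QU(x)\|^2\Big).
\]
By Lemma~\ref{lem:box}, the right side is at most $C\big((\log s)^{-1/2}+R^Cs^{-2}\big)\E\cG_B$. This proves \eqref{eq:step1}.

\emph{Step 2.} Tile a box $B'$ of side $t=s^{10}$ by boxes $B$ of side $s^5$. For a given field, let $I$ consist of the boxes with $\osc_B\theta>1/s$. For $B\notin I$, the product rule gives
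\[
\cA_B(\theta f)\lesssim(\min_B\theta)^2\cA_B(f)+(Rs^{-2}+K^{-1})\,\cG_B .
\]
For $B\in I$, \eqref{eq:osc2} and \eqref{eq:thetaf} give $\max_B|\theta f|^2\lesssim s^2R^2\cG_B$. Lemma~\ref{lem:trunc} with $\lambda=s^5$ and \eqref{eq:step1} therefore imply
\[
\E\cA_{B'}(\theta f)\lesssim\E\cG_{B'}/\sqrt{\log s}\,.
\]
Now sum over all translates of $B'$. The right sides sum to $O(t^2\delta/\sqrt{\log s})$. Averaging over a square of side $t$ is a Fourier multiplier of modulus at least $1/2$ on $\{|p|\le1/t\}$. So the left sides sum to at least $\frac14t^2\,\E\,\cE(\Pi_{1/t}(\theta f))$.
\end{proof}

We combine the scales into a single norm. Let $\mathsf e_p(x)=N^{-1/2}e^{ipx}$, and for $\varphi=\sum_p\varphi_p\mathsf e_p$ define
\[
w(p)=\frac{R^{0.49}}{\log^{0.99}(9/|p|)},\qquad|\varphi|_+^2=\sum_{p\ne0}\frac{|p|^2}{w(p)}|\varphi_p|^2,\qquad|\varphi|_-^2=\sum_{p\ne0}\frac{w(p)}{|p|^2}|\varphi_p|^2 .
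\]
The weight increases with $|p|$ and satisfies $R^{-1/2}\asymp w(p_0)\le w\lesssim R^{1/2}$. Moreover, $w(p)/w(k)\le|p|/|k|$ for $|k|\le|p|$. Consequently, for every $p\neq0$,
\begin{equation}\label{eq:wsum}
\sum_k\nu_kw(k)\lesssim\sqrt R,\qquad\sum_{k\ne-p}\nu_kw(k)\frac{w(p)}{w(p+k)}\lesssim\sqrt R .
\end{equation}
The first bound follows by summing over dyadic shells. In the second, the ratio is at most $2$ unless $|p+k|\le|p|/2$. Each remaining term is $O(\sqrt R/(N|p||p+k|))$, and these sum to $O(\sqrt R)$.

\begin{corollary}\label{cor:enh}
We have $\E|\theta f|_+^2\lesssim\delta$ and $\E(\osc\theta f)^2\lesssim\delta\sqrt R$.
\end{corollary}

\begin{proof}
If $\log(1/|p|)\le R^{1/100}$, then $1/w(p)\lesssim R^{-0.48}\le R^{-3/7}$. By \eqref{eq:thetaf}, these frequencies contribute $O(\delta)$. For $y\ge R^{1/100}$, Proposition~\ref{prop:enh} shows that the frequencies with $\log(1/|p|)\in[y,2y]$ contribute $O(\delta(y/R)^{0.49})$. Summing over dyadic $y\le R$ proves the first claim. The second follows by Cauchy--Schwarz and \eqref{eq:wsum}.
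\end{proof}

\subsection{Upper bound on the relaxation time}\label{ss:end}

As in the hypocoercivity arguments for lifts \cite{EL24,EGHLM}, we test the equation with the gradient of the solution to a Poisson problem. In place of the generator of the stochastic heat equation, we use an operator under which mode $k$ relaxes at rate $w(k)$.

\begin{proof}[Proof of Proposition~\ref{prop:res}]
\emph{Step 1: removing extreme profiles.} Take $\theta=\Theta(\psi/K)$, so that $\theta(o)=1$. If $\osc\ell\ge6K$, then $\theta$ vanishes somewhere, and hence $|f(o)|\le\osc(\theta f)$. The site $o$ was arbitrary. By Corollary~\ref{cor:enh}, the function $f^\circ=\Xi f$ with $\Xi=\Theta(\osc\ell/(6K))$ therefore satisfies
\begin{equation}\label{eq:rare}
\|f-f^\circ\|^2_{L^2(\hat\mu)}\lesssim\delta\sqrt R .
\end{equation}
Now take $\theta=\Theta(\psi/(20K))$. It is identically one if $\osc\ell\le12K$, so Corollary~\ref{cor:enh} also gives
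\begin{equation}\label{eq:fo}
\E|f^\circ|_+^2\lesssim\delta,\qquad\E(\osc f^\circ)^2\lesssim\delta\sqrt R,\qquad\E\big[1_{\{\osc\ell\le12K\}}\max_\T|f|^2\big]\lesssim1 .
\end{equation}
It remains to show that
\begin{equation}\label{eq:goal}
\Var_\mu(\Pi f^\circ)\lesssim\delta\sqrt R .
\end{equation}
Indeed, \eqref{eq:rare}--\eqref{eq:goal} imply $1=\Var_{\hat\mu}(f)\lesssim\delta\sqrt R$.

\emph{Step 2: the test function.} Let $\cN_w=\sum_kw(k)\hat a_k^*\hat a_k$ and $\tau=N\omega$. Given a centred polynomial $F(\ell)$ with $\|F\|=1$, put $g=(\cN_w+\tau^2)^{-1}F$. With $g_k=\|\hat a_kg\|$ and $g_{k,l}=\|\hat a_k\hat a_lg\|$, expanding $\|F\|^2$ gives
\begin{equation}\label{eq:g}
\sum_{k,l}w(k)w(l)g_{k,l}^2+\sum_kw(k)^2g_k^2+2\tau^2\sum_kw(k)g_k^2\le1 .
\end{equation}
Define $h=h_0+h_1$ by
\[
h_0=-i\tau g,\qquad h_1=\sum_k\frac{w(k)}{|k|}\,\hat a_kg\;\mathsf e_{-k}.
\]
Since $\alpha(-k,k)=-|k|^2$, formula \eqref{eq:Apm} gives $\Pi Ah=-\cN_wg/N$. Hence $(-A+i\omega)h=F/N+Z$, where
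\[
Z=-(1-\Pi)A_+h_1-A_-h_1-Ah_0+i\omega h_1,\qquad\Pi Z=0 .
\]
Testing the equation $(\hatL-i\omega)f^\circ=\Xi r+f\partial_x\Xi$ with $h$, we find
\begin{equation}\label{eq:test}
\ip F{\Pi f^\circ}=\sum_x\ip h{\Xi r+f\partial_x\Xi}+\sum_e\ip{\sigma_e\nabla_eh}{\nabla_ef^\circ}-\sum_x\ip Z{f^\circ}.
\end{equation}
We show that each of the three terms is $O((\delta\sqrt R)^{1/2})$. This proves \eqref{eq:goal}.

By \eqref{eq:g}, $\E\cE(h)\le1$ and $\|h_0\|^2\le1/\min w\lesssim\sqrt R$. Hence $\E\max|h|^2\lesssim R$. Since $\sum_x|\partial_x\Xi|\lesssim1/K$, the bounds \eqref{eq:en} and \eqref{eq:fo} show that the first term is $O((\delta+1/K)\sqrt R)$. This suffices because $1/K\le\delta\le R^{-1/2}$.

By \eqref{eq:aff} and \eqref{eq:g},
\[
\sum_e\|\sigma_e\nabla_eh\|^2\lesssim1+\sum_{k,l}w(k)^2g_{k,l}^2\lesssim\frac{\max w}{\min w}\lesssim R .
\]
Cauchy--Schwarz and $\E\cE(h)\le1$ then give $\sum_e\E\,\sigma_e|\nabla_eh|^2\lesssim\sqrt R$. Together with \eqref{eq:en}, this bounds the second term. For the third term, by \eqref{eq:fo}, it is enough to prove that $\E|Z|_-^2\lesssim\sqrt R$.

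\emph{Step 3: the bound on $Z$.} We have $Ah_0=-i\tau\sum_k|k|\,\hat a_kg\,\mathsf e_{-k}$ and $w(k)/|k|^2\le w(p_0)/|p_0|^2\lesssim N$. Therefore
\[
\E|Ah_0|_-^2+\E|\omega h_1|_-^2\lesssim\tau^2\sum_kw(k)g_k^2\le1 .
\]
In the following sums, all frequencies that appear as indices are non-zero. By \eqref{eq:Apm}, Cauchy--Schwarz, \eqref{eq:g} and \eqref{eq:wsum},
\[
\E|A_-h_1|_-^2\le\sum_pw(p)\Big(\sum_k\sqrt{\nu_k}\,w(k)\,g_{k,-p-k}\Big)^2\le\max_p\sum_k\nu_kw(k)\frac{w(p)}{w(p+k)}\lesssim\sqrt R .
\]
The coefficient of $\mathsf e_p$ in $A_+h_1$ is $N^{-1/2}\sum_kc_{k,p}w(k)\,\hat a^*_{k+p}\hat a_kg$, where $|c_{k,p}|\le1$. By the commutation relations, $N$ times its squared norm is at most
\[
\sum_kw(k)^2g_k^2+\sum_{k,l}w(k)w(l)\,g_{k,l+p}\,g_{l,k+p}.
\]
Put $m_k=1+w(k)/w(k+p)$. We use
\[
2g_{k,l+p}\,g_{l,k+p}\le\frac{m_k}{m_l}\,g_{k,l+p}^2+\frac{m_l}{m_k}\,g_{l,k+p}^2\qquad\text{and}\qquad\frac{w(l)}{m_l}\le w(l+p)
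\]
to bound the double sum by $\sum_{k,l}m_kw(k)w(l)g_{k,l}^2$. Now multiply by $\nu_pw(p)$ and sum over $p\ne0$. By \eqref{eq:wsum}, with the roles of $k$ and $p$ exchanged, and by \eqref{eq:g}, we obtain $\E|A_+h_1|_-^2\lesssim\sqrt R$.

This completes the proof of Proposition~\ref{prop:res}, and hence of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
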